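# Clustering Geometric Graphs by Their Geometric Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Geometric Block Model, the leading eigenvectors of the adjacency matrix often converge to Fourier modes that do not depend on the labels, so spectral methods look for the communities elsewhere in the spectrum. We show that these geometric eigenvectors nevertheless determine the communities. On the circle, three of them place each community on its own closed curve, and the curves are disjoint because planar Brownian motion misses points. Single linkage then recovers any fixed number of communities exactly. In dimension $d$, $2d^2+1$ eigenvectors suffice. For two communities on the circle, one eigenvector beats random guessing, two give weak consistency and three give strong consistency. These guarantees survive entrywise errors $o(n^{-1/2})$, while errors of larger order can erase the communities.

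## 1 Introduction

Spectral clustering embeds the nodes of a graph in a Euclidean space by means of a few eigenvectors, and then groups the resulting points. In the Stochastic Block Model the leading eigenvectors approximate functions of the community labels, which is why the method is consistent [11].

The situation changes when nodes also have positions. Avrachenkov, Bobu and Dreveton [3] introduced the Soft Geometric Block Model (SGBM), which contains the Geometric Block Model (GBM) of [8], and showed that its limiting spectrum splits into two families. The eigenvectors of the first family, which we call *geometric*, approximate Fourier modes of the position. They often include the Fiedler vector, and [3, Remark 1] describes them as carrying no information on the communities.

The second family contains an *ideal* eigenvector, which approximates the labels. The higher-order spectral clustering of [3] locates it from the edge densities, provided that its eigenvalue collides with no other. Allem et al. [1] extended this method to several communities. Avrachenkov, Sibemberg and Van Werde [4] allow inhomogeneous geometry and need only a set known to contain the ideal eigenvalue. All these methods work by bringing the ideal eigenvector into the embedding.

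In this paper we ask whether the geometric eigenvectors are really uninformative. They are not. Consider the dense GBM on the circle, and scale the eigenvectors to have entries of order one. Two consecutive nodes of one community have neighbourhoods that differ in $O(\log n)$ nodes, so their entries differ by $O(\log n/n)$. Two nearby nodes of different communities have neighbourhoods that differ in $\Theta(n)$ nodes, whose contributions cancel only up to order $n^{-1/2}$. What looks like one embedded circle therefore consists of several rough curves, one per community. The main issue is whether these curves meet.

Our contributions are the following.

* The three leading geometric eigenvectors on the circle, and $2d^2+1$ of them in dimension $d$, give exact recovery of any fixed number of communities in the GBM (Theorem 2). The algorithm does not use the radii, and the ideal eigenvalue need not be isolated.
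* For two communities on the circle we obtain the hierarchy below (Theorems 3–5), in which the entries are known up to errors $o(n^{-1/2})$.

| Input | Attainable | Not attainable |
|---|---|---|
| Perron vector $u_1$ | better than chance | weak consistency |
| Fiedler pair $u_2,u_3$ | weak consistency | strong consistency |
| $u_1,u_2,u_3$ | strong consistency | |

* The Perron vector beats chance in every two-community SGBM with inter-community edges, in any dimension, apart from an explicit degenerate family (Theorem 4).
* Errors much larger than $n^{-1/2}$ can remove all correlation with the labels (Theorem 5). In this sense the remark of [3] is correct.

The communities of the GBM were already known to be recoverable from the whole graph [8]. What is new here is the data from which they are recovered. Our eigenvector expansion follows the perturbation approach of [9, 10, 12], and the edge noise in Theorem 4 is of the kind studied in [2]. DePavia and Steinerberger [7] extract additional information from the Fiedler vector of the Stochastic Block Model, where its signs already give the labels. We know of no earlier recovery guarantee for the SGBM that uses only eigenvectors with label-independent limits.

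Section 2 defines the model. Section 3 describes the fluctuations of the geometric eigenvectors, and Section 4 turns them into algorithms and lower bounds. Section 5 lists open questions. Three auxiliary lemmas are proved in the Appendix.

## 2 Model definition and notations

### 2.1 Notations

Let $\mathbf T^d=\mathbb R^d/\mathbb Z^d$, with the $\ell_\infty$ distance $\|x-y\|$. We write $e_k(x)=e^{2\pi \mathrm i\langle k,x\rangle}$, $\widehat F(k)=\int F\bar e_k$, and $*$ for convolution. The Euclidean norm is $|\cdot|$. For a vector or matrix $v$ with rows $v_1,\dots,v_n$, we put $\|v\|_n^2=\frac1n\sum_i|v_i|^2$ and $\|v\|_\infty=\max_i|v_i|$. The symbols $O_P$ and $o_P$ are always uniform in the node indices, and w.h.p. means with probability tending to one.

### 2.2 The model and its geometric eigenvectors

Fix $d\ge1$, $q\ge2$ and even measurable functions $F_{\rm in},F_{\rm out}:\mathbf T^d\to[0,1]$. The labelling $\sigma$ is uniform among those with $q$ blocks of size $n/q$. When $q=2$ the labels are $\pm1$. Independently, the positions $X_i$ are i.i.d. uniform on $\mathbf T^d$. Put $Z_i=(X_i,\sigma_i)\in\mathcal Z=\mathbf T^d\times[q]$.

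Let $K((x,s),(x',s'))$ equal $F_{\rm in}(x-x')$ if $s=s'$, and $F_{\rm out}(x-x')$ otherwise. In the SGBM, given the $Z_i$, distinct nodes are joined independently with probabilities $K(Z_i,Z_j)$. The adjacency matrix is $A$. The GBM is the case
$$F_{\rm in}(x)=1(\|x\|\le a),\qquad F_{\rm out}(x)=1(\|x\|\le b),\qquad 0<b<a<\tfrac12 .$$

Let $T$ be the integral operator with kernel $K$ for the uniform probability measure $dz$ on $\mathcal Z$. Set
$$F_+=\frac{F_{\rm in}+(q-1)F_{\rm out}}q,\qquad F_-=\frac{F_{\rm in}-F_{\rm out}}q,\qquad \alpha_k=\widehat F_+(k),\qquad \beta_k=\widehat F_-(k).$$
Then $T$ has the eigenvalue $\alpha_k$ on $e_k(x)$, and the eigenvalue $\beta_k$ on $e_k(x)c(s)$ whenever $\sum_s c(s)=0$. The ideal eigenvalue is $\beta_0$.

We call a finite set $S\subset\mathbb Z^d$ *purely geometric* if, for each $k\in S$, the number $\alpha_k$ differs from $0$, from every $\beta_l$, and from every $\alpha_l$ with $l\notin S$. Such a set is symmetric. By Lemma 1, $m=|S|$ eigenvalues of $A/n$ converge to the $\alpha_k$, $k\in S$, and w.h.p. the others stay a fixed distance away.

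Let $U$ be the $n\times m$ matrix of the corresponding orthogonal eigenvectors, scaled so that $\|u\|_n=1$, and let $U_i$ be its rows. The Perron vector is taken nonnegative. Other signs, and bases of multiple eigenspaces, are chosen uniformly at random. Our main choice of $S$ is
$$S_d=\{k\in\{-1,0,1\}^d:\ k\text{ has at most two nonzero coordinates}\},\qquad |S_d|=2d^2+1 .$$

**Example 1.** Take the GBM with $d=1$. Since $|\sin k\theta|<k\sin\theta$ for $k\ge2$ and $0<\theta<\pi$, we have $\alpha_0>\alpha_1>|\alpha_k|$ for $|k|\ge2$. Since $F_-\ge0$, we have $|\beta_k|\le\beta_0$. Suppose that $\alpha_1>\beta_0$, that is,
$$\sin2\pi a+(q-1)\sin 2\pi b>2\pi(a-b).\tag{1}$$
This is the regime in which the Fiedler vector is geometric. Then $S_1$ and $\{\pm1\}$ are purely geometric, and $S_1$ gives the three leading eigenvectors $u_1,u_2,u_3$.

**Example 2.** Take the GBM with $d\ge2$ and $a\le1/4$. Here $\widehat F_{\rm in}(k)=(2a)^d\prod_j\operatorname{sinc}(2\pi ak_j)$, and $|\operatorname{sinc}k\theta|<\operatorname{sinc}^2\theta$ for $k\geq2$ and $0<\theta\le\pi/2$. Hence $S_d$ is purely geometric and gives the $2d^2+1$ leading eigenvectors as soon as $\alpha_{(1,1,0,\dots,0)}>\beta_0$. For any ratio $b/a$, this holds when $a$ is small enough.

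### 2.3 Recovery from eigenvectors

The loss $\ell$ of an estimator is the fraction of misclassified nodes, minimized over permutations of the labels. The estimator is *strongly consistent* if $\ell=0$ w.h.p., and *weakly consistent* if $\ell\to0$ in probability. For $q=2$, it is *better than chance* if
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\mathbb P(\ell<\tfrac12-\epsilon)=1 .$$

Exact real numbers can hide arbitrary amounts of information, so we ask for robustness to small errors. An *$\eta$-perturbation* of $U$ is a matrix $\widetilde U$ with $\|\widetilde U-U\|_\infty\le\eta$. It may depend on the graph, the positions and the labels. A guarantee is *stably attainable* from $U$ if, for every sequence $\eta_n=o(n^{-1/2})$, some estimator that sees only $\widetilde U$ meets it under all $\eta_n$-perturbations.

## 3 The analysis of eigenvector fluctuations

In this section the model is the GBM and $S$ is purely geometric.

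### 3.1 Limit of the fluctuations

We identify $\mathbb R^m$ isometrically with $\{(w_k)_{k\in S}\in\mathbb C^S: w_{-k}=\bar w_k\}$, and put $\Psi(x)=(e_k(x))_{k\in S}$. For $k\in S$, let $R_k\in L^2(\mathbf T^d)$ be the real even function with $\widehat R_k(l)=\beta_l/(\alpha_k-\beta_l)$. Let $\xi$ be standard white noise on $\mathbf T^d$, and define
$$h_k(y)=\sqrt{2q}\,R_k(y)\cos(2\pi\langle k,y\rangle)-c_k,\qquad \Delta_k=h_k*\xi ,$$
where the constant $c_k$ makes $\int h_k=0$.

The identity $\alpha_kR_k=F_-+F_-*R_k$ shows that $R_k$ is bounded. Since $\|F_-(\cdot+t)-F_-\|_{L^1}\le C\|t\|$, the function $F_-*R_k$ is then Lipschitz. Therefore
$$h_k(y)=\frac{\sqrt{2/q}}{\alpha_k}\,1(b<\|y\|\le a)\cos(2\pi\langle k,y\rangle)+\text{a Lipschitz function}.\tag{2}$$

**Theorem 1.** *There are random orthogonal matrices $O_n$ and a tight sequence of random elements $G_n$ of $C(\mathcal Z,\mathbb R^m)$ such that*
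$$O_nU_i=\Psi(X_i)+n^{-1/2}G_n(Z_i)+o_P(n^{-1/2}).\tag{3}$$
*Put $\rho_{n,k}(x,s)=\operatorname{Re}\big(\bar e_k(x)G_{n,k}(x,s)\big)$. For any two labels $s\neq s'$, the fields*
$$\Delta_{n,k}=\rho_{n,k}(\cdot,s)-\rho_{n,k}(\cdot,s'),\qquad k\in S,$$
*converge jointly in law, in $C(\mathbf T^d)$, to $(\Delta_k)_{k\in S}$.*

**Remark 1.** The fields $\rho_{n,k}$ measure displacements normal to the torus $\Psi(\mathbf T^d)$, because
$$|(O_nU_i)_k|=1+n^{-1/2}\rho_{n,k}(Z_i)+o_P(n^{-1/2}).\tag{4}$$
Both (3) and (4) remain true for $\widetilde U$, uniformly over all $\eta_n$-perturbations, when $\eta_n=o(n^{-1/2})$.

*Proof.* We construct approximate eigenvectors, compare them with the true ones, and then compute the difference between two labels.

(i) Let $T_nf(z)=\frac1n\sum_jK(z,Z_j)f(Z_j)$ and $M=(A+I)/n$. The matrix $M$ has the same eigenvectors as $A$, and it maps $(f(Z_i))_i$ to $(T_nf(Z_i))_i$.

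The balls of $\mathbf T^d$ form a Vapnik–Chervonenkis class, so their indicators multiplied by a fixed bounded function form a Donsker class [15, Chapter 2]. We apply this in each community. For every continuous $f$, the field $\sqrt n(T_n-T)f$ thus converges in law, for the uniform norm, to a continuous Gaussian field. The convergence is joint for finitely many $f$.

Let $g_{n,k}$ be the local average of $\sqrt n(T_n-T)e_k$ over cubes of side $1/n$. This averaging changes the field by $o_P(1)$, and the $g_{n,k}$ converge in law in $C(\mathcal Z)$. Moreover, $T_n-T$ has norm at most 2 for the uniform norm. Covering compact sets by finite nets, we get $\|(T_n-T)\phi_n\|_\infty=o_P(1)$ for every tight sequence $\phi_n$ in $C(\mathcal Z)$.

Fix a value $\alpha$ among the $\alpha_k$, $k\in S$. Let $\Pi$ be the projection onto the $\alpha$-eigenspace of $T$, which is spanned by the $e_k$ with $\alpha_k=\alpha$. For these $k$, put
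$$\phi_{n,k}=(\alpha-T)^{-1}(I-\Pi)g_{n,k},\qquad f_{n,k}=e_k+n^{-1/2}\phi_{n,k}.$$
The sequence $\phi_{n,k}$ is tight in $C(\mathcal Z)$, because $\alpha\phi_{n,k}=(I-\Pi)g_{n,k}+T\phi_{n,k}$ and $T$ maps $L^2$ boundedly into $C(\mathcal Z)$. Hence, uniformly on $\mathcal Z$,
$$T_nf_{n,k}=\alpha f_{n,k}+n^{-1/2}\Pi g_{n,k}+o_P(n^{-1/2}).$$
The term $\Pi g_{n,k}$ is a combination of the $e_l$ with $\alpha_l=\alpha$, with coefficients $O_P(1)$. Replacing these $e_l$ by $f_{n,l}$ costs $O_P(1/n)$ in the last display.

Pass to the real Fourier basis, and let $V$ be the matrix whose columns are the resulting functions evaluated at the $Z_i$. We obtain
$$MV=V\Lambda+E,\qquad \Lambda=\alpha I+O_P(n^{-1/2}),\qquad \|E\|_\infty=o_P(n^{-1/2}).$$

(ii) Let $U^\alpha$ consist of the columns of $U$ whose eigenvalues converge to $\alpha$, and let $Q=I-U^\alpha(U^\alpha)^{\mathsf T}/n$. Then
$$MQV=QV\Lambda+QE.\tag{5}$$
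On the range of $Q$, the matrix $M-\alpha$ has a bounded inverse w.h.p. Thus (5) gives $\|QV\|_n=o_P(n^{-1/2})$.

Next, $\|Mv\|_\infty\le\|v\|_n$ for every $v$. It follows that $U^\alpha$ has bounded entries w.h.p., so $\|QE\|_\infty=o_P(n^{-1/2})$. Solving (5) for $QV\Lambda$ now gives $\|QV\|_\infty=o_P(n^{-1/2})$.

Consequently $V=U^\alpha B+o_P(n^{-1/2})$ entrywise, where $B=(U^\alpha)^{\mathsf T}V/n$. By the central limit theorem $V^{\mathsf T}V/n=I+O_P(n^{-1/2})$, so the same holds for $B^{\mathsf T}B$. If $O$ is the orthogonal polar factor of $B$, then
$$U^\alpha O=V\big(I+O_P(n^{-1/2})\big)+o_P(n^{-1/2}).$$
Doing this for each $\alpha$ proves (3). The field $G_{n,k}$ equals $\phi_{n,k}$ plus a combination of the $e_l$, $l\in S$, with coefficients $O_P(1)$.

(iii) Write $\delta f=f(\cdot,s)-f(\cdot,s')$. We have $\delta Tf=F_-*\delta f$ and $\delta e_l=0$, hence $\delta\Pi=0$. Therefore
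$$\alpha_k\,\delta G_{n,k}-F_-*\delta G_{n,k}=\delta g_{n,k}=F_-*(e_kW_n)+o_P(1),$$
where $W_n$ is the signed measure given by
$$W_n(f)=\frac q{\sqrt n}\Big(\sum_{\sigma_j=s}f(X_j)-\sum_{\sigma_j=s'}f(X_j)\Big).$$
For real $f$, the variable $W_n(f)$ is centred with variance $2q\operatorname{Var}f(X_1)$. Its Gaussian limit is $W(f)=\sqrt{2q}\,\xi(f-\int f)$.

The operator $f\mapsto\alpha_kf-F_-*f$ is invertible on $C(\mathbf T^d)$, with inverse $f\mapsto(f+R_k*f)/\alpha_k$. Hence $\delta G_{n,k}$ converges in law to $R_k*(e_kW)$, jointly in $k$. Multiplying by $\bar e_k$ and taking real parts gives $h_k*\xi$. ∎

### 3.2 Separation of the communities

**Proposition 1.** *If $S\supset S_d$, then almost surely the fields $\Delta_k$, $k\in S_d$, have no common zero.*

*Proof.* Let $d=1$. By (2), the jumps of $(h_0,h_1)$ at $a$ and at $b$ are nonzero multiples of
$$\big(1/\alpha_0,\ \cos(2\pi a)/\alpha_1\big)\qquad\text{and}\qquad\big(1/\alpha_0,\ \cos(2\pi b)/\alpha_1\big).$$
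These vectors span $\mathbb R^2$, since the cosine is injective on $(0,\pi)$. Lemma 2 gives the result.

Let $d\ge2$. Keeping one frequency from each pair $\pm k$, we obtain a stationary Gaussian field $\Delta$ with $d^2+1$ coordinates. We claim that $\Delta(0)$ has a nonsingular covariance.

Suppose that $\sum t_kh_k=0$ almost everywhere. By (2), the polynomial $p(y)=\sum t_k\alpha_k^{-1}\cos(2\pi\langle k,y\rangle)$ must vanish on $\{\|y\|=a\}$ and on $\{\|y\|=b\}$. Fix $y_2,\dots,y_d\in(-b,b)$. Then $y_1\mapsto p(y)$ is a trigonometric polynomial of degree at most one with the four zeros $\pm a,\pm b$, so it is zero. Thus $p$ vanishes on an open set, and all the $t_k$ are zero. This proves the claim.

By (2), $\mathbb E|\Delta(x)-\Delta(x')|^2\le C\|x-x'\|$. Kolmogorov's criterion makes $\Delta$ Hölder continuous with every exponent below $1/2$. Since $d^2+1>2d$, we can choose $\kappa<1/2$ with $\kappa(d^2+1)>d$. If $\Delta$ has a zero, then for all large $N$ some point $x$ of the grid of mesh $1/N$ satisfies $|\Delta(x)|\le N^{-\kappa}$. For a given $N$, this has probability $O(N^{d-\kappa(d^2+1)})$, which tends to zero. ∎

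## 4 Consistency of clustering by geometric eigenvectors

### 4.1 Strong consistency of single linkage

On the circle, the gap $n^{-1/2}$ between the curves exceeds the spacing of the points. For $d\ge2$ it does not, and we first stretch the normal directions. We find them through the small eigenvalues of an empirical moment matrix, a known way of detecting polynomial equations satisfied by data [14].

> **Algorithm 1: Single linkage on geometric eigenvectors.**
>
> **Input:** rows $U_1,\dots,U_n$ and the number $q$ of communities.
>
> **Embedding step:** If $d=1$, let $Y_i=U_i$. If $d\ge2$, let $v_i=(1,U_i,U_i\otimes U_i)$ and $Y_i=\sqrt n\,\big(I+\sum_jv_jv_j^{\mathsf T}\big)^{-1/2}v_i$.
>
> **Clustering step:** Delete the $q-1$ longest edges of a Euclidean minimum spanning tree of $Y_1,\dots,Y_n$. Output the components.

**Theorem 2.** *Consider the GBM with any $d\geq1$ and $q\geq2$, and let $S\supset S_d$ be purely geometric. Then Algorithm 1 is strongly consistent, also under $o(n^{-1/2})$-perturbations of its input. In particular, if $d=1$ and (1) holds, single linkage on the three leading eigenvectors of $A$ recovers all $q$ communities exactly w.h.p.*

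**Remark 2.** On the circle, the guarantee of [3] excludes the radii for which $\beta_0=\alpha_k$ for some $k$. Every such collision with $|k|\ge2$ implies (1), and is therefore covered by Theorem 2.

*Proof.* The algorithm is invariant under orthogonal maps, so we may take $O_n=I$. It suffices to show that w.h.p. each community is connected by steps shorter than the smallest distance between two communities. By Theorem 1 and Proposition 1,
$$\gamma_n=\min_{s\ne s'}\ \min_x\ \max_{k\in S_d}|\rho_{n,k}(x,s)-\rho_{n,k}(x,s')|$$
is bounded away from zero in probability.

(i) Let $d=1$. Consecutive nodes of a community have positions $O_P(\log n/n)$ apart. By (3) and the tightness of $G_n$, their rows are $o_P(n^{-1/2})$ apart.

Now let $\sigma_i\ne\sigma_j$ and $|U_i-U_j|\le n^{-1/2}$. Then $\|X_i-X_j\|=O_P(n^{-1/2})$ by (3). Hence (4) and tightness give
$$\sqrt n\,|U_i-U_j|\ge\max_k|\rho_{n,k}(Z_i)-\rho_{n,k}(Z_j)|-o_P(1)\ge\gamma_n-o_P(1).$$
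All distances between communities are thus at least $n^{-1/2}(\min(1,\gamma_n)-o_P(1))$, which settles this case.

(ii) Let $d\ge2$. Write $p_c(w)=\langle c,(1,w,w\otimes w)\rangle$ and
$$\mathcal N(c)^2=\frac{|c|^2}n+\frac1n\sum_jp_c(U_j)^2 .$$
By the definition of $Y_i$,
$$|Y_i-Y_j|=\sup_{\mathcal N(c)\le1}|p_c(U_i)-p_c(U_j)|.\tag{6}$$
Let $\mathcal I=\{c:p_c\circ\Psi\equiv0\}$. Decompose any $c$ with $\mathcal N(c)\le1$ as $\sqrt n\,c_0+c_1$, where $c_0\in\mathcal I$ and $c_1\perp\mathcal I$. Then $|c_0|\le1$, and Taylor's formula with (3) gives
$$\sqrt n\,p_{c_0}(U_i)=\langle\nabla p_{c_0}(\Psi(X_i)),G_n(Z_i)\rangle+o_P(1)=O_P(1).$$
On $\mathcal I^\perp$, the form $\frac1n\sum_jp_c(U_j)^2$ converges to the positive definite form $\int(p_c\circ\Psi)^2$. So $|c_1|=O_P(1)$. Uniformly over $\mathcal N(c)\le1$, we get
$$p_c(U_i)=p_{c_1}(\Psi(X_i))+\langle\nabla p_{c_0}(\Psi(X_i)),G_n(Z_i)\rangle+o_P(1).$$
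W.h.p. the positions of each community are connected by steps of length at most $n^{-1/(2d)}$. By (6) and tightness, each such step has length $o_P(1)$ in the embedding $Y$.

For the lower bound, we use in (6) the coordinate functions and the polynomials $\sqrt n(|w_k|^2-1)/2$. By (4), the latter take the value $\rho_{n,k}(Z_i)+o_P(1)$ at $U_i$. All these polynomials have $\mathcal N=O_P(1)$. Hence, for some $C_n=O_P(1)$,
$$C_n|Y_i-Y_j|\ge|\Psi(X_i)-\Psi(X_j)|+\max_k|\rho_{n,k}(Z_i)-\rho_{n,k}(Z_j)|-o_P(1).$$
Let $\sigma_i\neq\sigma_j$ and $\epsilon>0$. If $\|X_i-X_j\|\geq\epsilon$, the first term is at least $\epsilon$. Otherwise, the second term is at least $\gamma_n$ minus the modulus of continuity of $\rho_n$ at scale $\epsilon$. Taking $\epsilon$ small shows that the distance between communities is bounded away from zero in probability. ∎

### 4.2 Weak consistency from the Fiedler pair

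Let $d=1$, $q=2$ and $S=\{\pm1\}$, and assume (1). The two curves now lie in a plane and can cross. We see the gap $|\Delta_1|$ between them, but not which community is on the outside.

The missing sign can be read from the roughness of the gap, because the same noise drives $\Delta_1$ at several places on the circle. By (2), the jumps of $h_1$ are
$$J(\pm a)=\mp\cos(2\pi a)/\alpha_1,\qquad J(\pm b)=\pm\cos(2\pi b)/\alpha_1,$$
and we set $J=0$ elsewhere. Put $\Gamma(t)=\sum_yJ(y)J(y+t)$. By Lemma 3 we can fix a lag $t$ with $0<|\Gamma(t)|<\Gamma(0)$.

For an integer $N$ and a function $f$ on $\mathbf T$, let $\partial f(x)=f(x+N^{-2})-f(x)$ and
$$\Phi_Nf(x)=f(x)-f(x+t)+\frac{\mathrm iN}{2\Gamma(t)}\sum_{l=0}^{N-1}\partial f\Big(x+\frac l{N^2}\Big)\,\partial f\Big(x+t+\frac l{N^2}\Big).$$

> **Algorithm 2: Clustering by the Fiedler pair.**
>
> **Input:** $u_2,u_3$, the radii $a,b$, and an integer $N$.
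>
> **Local step:** Apply one uniformly random orthogonal map of the plane to the points $(u_2(i)+\mathrm iu_3(i))/\sqrt2$. Write the images as $(1+y_i/\sqrt n)e^{2\pi\mathrm ix_i}$ with $x_i\in[0,1)$. Let $y^+(x)$ and $y^-(x)$ be the largest and smallest $y_i$ with $\|x_i-x\|\le n^{-1/4}$. Put $f=(y^+-y^-)^2$.
>
> **Global step:** For $j=0,\dots,N-1$, let $s_j$ be a square root of $\Phi_Nf(j/N)$. For $j\ge1$, take the root closest to $s_{j-1}$.
>
> **Output:** $\widehat\sigma_i=\operatorname{sign}\big[(2y_i-y^+(x_i)-y^-(x_i))\operatorname{Re}s_{\lfloor Nx_i\rfloor}\big]$.

**Theorem 3.** *Consider the GBM with $d=1$ and $q=2$, assume (1), and let $\eta_n=o(n^{-1/2})$. If $N\to\infty$ slowly enough, then Algorithm 2 is weakly consistent under all $\eta_n$-perturbations.*

*Proof.* Write $\Delta=\Delta_1$ and $\Delta_n=\rho_{n,1}(\cdot,+1)-\rho_{n,1}(\cdot,-1)$.

(i) The random map composed with $O_n^{-1}$ is uniform and independent of everything else. It acts as an isometry of the circle, and the law of $\Delta$ is invariant under isometries. We may therefore take this composition to be the identity. Then $x_i=X_i+O_P(n^{-1/2})$ and $y_i=\rho_{n,1}(Z_i)+o_P(1)$. W.h.p. every window of the local step contains nodes of both labels, so
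$$\|f-\Delta_n^2\|_\infty=o_P(1),\qquad 2y_i-y^+(x_i)-y^-(x_i)=\sigma_i\Delta_n(X_i)+o_P(1).\tag{7}$$

(ii) Let $D(x)=\Delta(x)+\mathrm i\Delta(x+t)$. The jumps of $(h_1,h_1(\cdot+t))$ have a Gram matrix with diagonal entries $\Gamma(0)$ and off-diagonal entries $\Gamma(t)$. This matrix is nonsingular, so Lemma 2 gives $\min|D|>0$ almost surely. We claim that
$$\max_j\big|\Phi_N(\Delta^2)(j/N)-D(j/N)^2\big|\to0\quad\text{in probability as }N\to\infty.\tag{8}$$

By (12) in the Appendix, $\partial\Delta(x)=\sum_yJ(y)\,\partial B(x-y)+\int_x^{x+N^{-2}}\theta$, where $B$ is a Brownian motion and $\theta\in L^2(\mathbf T)$. For fixed $y,y'\in\mathbf T$ and large $N$, the quantity
$$N\sum_{l<N}\partial B(x-y+lN^{-2})\,\partial B(x-y'+lN^{-2})$$
is an average of $N$ i.i.d. variables with mean $1(y=y')$ and bounded fourth moment. A deviation of fixed size has probability $O(N^{-2})$, which allows a union bound over the $N$ grid points. For the drift, the Cauchy–Schwarz inequality bounds $N$ times the sum of the squared increments by $N^{-1}\int\theta^2$. Hence, for $r\in\{0,t\}$,
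$$N\sum_{l<N}\partial\Delta(x+lN^{-2})\,\partial\Delta(x+r+lN^{-2})\to\Gamma(r)$$
in probability, uniformly on the grid and on its translate by $t$.

By uniform continuity, $\partial(\Delta^2)(x+lN^{-2})=(2\Delta(x)+o(1))\,\partial\Delta(x+lN^{-2})$. The error terms are controlled by the case $r=0$ and the Cauchy–Schwarz inequality. The imaginary part of $\Phi_N(\Delta^2)(x)$ therefore tends to $2\Delta(x)\Delta(x+t)$. Its real part is $\Delta(x)^2-\Delta(x+t)^2$, which proves (8).

(iii) Define $D_n$ from $\Delta_n$ in the same way, so that $D_n$ converges in law to $D$. For fixed $N$, the map $\Phi_N$ is continuous for the uniform norm. By (7) and (8), $\max_j|s_j^2-D_n(j/N)^2|$ tends to zero in probability when $n\to\infty$ and then $N\to\infty$. So does the oscillation of $D_n$ at scale $2/N$, while $\min|D_n|$ stays bounded away from zero in probability.

Each $s_j$ is thus close to one of $\pm D_n(j/N)$, and the global step keeps the same sign for all $j$. Fix $\epsilon>0$. By (7), with probability tending to one in the same double limit, all nodes with $|\Delta_n(X_i)|>\epsilon$ are labelled correctly up to one global sign. The expected fraction of the other nodes is asymptotically at most
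$$\mathbb E\operatorname{Leb}\{|\Delta|\le2\epsilon\}=\mathbb P(|\Delta(0)|\le2\epsilon)=O(\epsilon).$$
All estimates are uniform over the perturbations, so a diagonal argument completes the proof. ∎

### 4.3 Partial recovery from the Perron vector

We now allow soft kernels. Put $y_i=\sqrt n\,(u_1(i)-1)$, draw independent standard normal variables $g_0,\dots,g_n$, and threshold the Perron vector at random:
$$\widehat\sigma_i=\operatorname{sign}(y_i+g_0+g_i).\tag{9}$$

**Theorem 4.** *Consider an SGBM in any dimension with $q=2$ and $\int F_{\rm out}>0$. If there is no $t\in\mathbf T^d$ for which $F_{\rm in}(\cdot+t)-F_{\rm out}$ is almost everywhere constant, then the estimator (9) is better than chance, also under $o(n^{-1/2})$-perturbations. If there is such a $t$, its loss tends to $1/2$.*

**Remark 3.** The condition holds for every GBM. It fails for the Stochastic Block Model, so the effect is due to the geometry. It also allows $\int F_{\rm in}=\int F_{\rm out}$, in which case the ideal eigenvalue is zero and the results of [1, 3] do not apply.

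*Proof.* Let $\mathcal B$ consist of the functions $\sqrt2\cos2\pi\langle k,x\rangle$ and $\sqrt2\sin2\pi\langle k,x\rangle$, for $k\ne0$ taken up to sign, together with their products with the label $s$. Let $\lambda_\chi$ be the eigenvalue of $T$ at $\chi\in\mathcal B$. Since $|F_-|\le F_+$ and $\int F_{\rm out}>0$, the top eigenvalue $\alpha_0$ is simple and isolated. Define
$$H=\sum_{\chi\in\mathcal B}\frac{\lambda_\chi}{\alpha_0-\lambda_\chi}\,\omega_\chi\,\chi,\qquad \tau^2=\alpha_0^{-2}\iint K(1-K),\tag{10}$$
where the $\omega_\chi$ are independent standard normal variables. The series converges in $L^2(\mathcal Z)$.

(i) We first show that the empirical measure of the pairs $(\sigma_i,y_i)$ converges in law to the conditional law, given $H$, of $(s,H(x,s)+\tau g)$. Here $(x,s)$ is uniform and $g$ is an independent standard normal variable.

Let $M=A/n$, let $K_L$ and $M_L$ be as in Lemma 1, and let $\mathcal B_L\subset\mathcal B$ correspond to the frequencies in $[-L,L]^d$. Put
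$$\omega_{n,\chi}=n^{-1/2}\sum_j\chi(Z_j),\qquad \zeta_i=n^{-1/2}\sum_{j\ne i}\big(A_{ij}-K(Z_i,Z_j)\big).$$
Let $H_{n,L}$ be the sum (10) over $\mathcal B_L$, with $\omega_{n,\chi}$ in place of $\omega_\chi$, and let $y'_i=H_{n,L}(Z_i)+\zeta_i/\alpha_0$. We write "err" for any vector whose norm $\|\cdot\|_n$ tends to zero in probability when $n\to\infty$ and then $L\to\infty$. We have
$$\sqrt n\,(M-\alpha_0)\mathbf 1=\zeta+\sum_{\chi\in\mathcal B_L}\lambda_\chi\omega_{n,\chi}\,(\chi(Z_i))_i+\text{err}.$$
Indeed, the term with $\beta_0$ cancels because the blocks have equal sizes. Also, given $X_i$ and the labels, the terms $(K-K_L)(Z_i,Z_j)$, $j\neq i$, are independent and centred.

For each $\chi$, and for the functions $1$ and $s$, the average $\frac1n\sum_i\chi(Z_i)\zeta_i$ has variance $O(1/n)$. Hence $M_L\zeta=\text{err}$. By the law of large numbers and (11), the vector $(\alpha_0-M)y'$ therefore also equals the right-hand side of the last display. Thus
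$$(M-\alpha_0)(\mathbf 1+y'/\sqrt n)=n^{-1/2}\,\text{err}.$$
The mean of $y'$ is $o_P(1)$, so $\|\mathbf 1+y'/\sqrt n\|_n=1+o_P(n^{-1/2})$. The spectral gap now gives $y-y'=\text{err}$.

The $\omega_{n,\chi}$ converge jointly to independent standard normal variables. Given the labels and $X_1,X_2$, the pair $(\zeta_1,\zeta_2)$ is, up to one negligible term, a normalized sum of independent bounded centred vectors with uncorrelated coordinates. By the central limit theorem and exchangeability, the empirical measure of the pairs $(Z_i,\zeta_i/\alpha_0)$ converges in probability to $dz\otimes N(0,\tau^2)$. Letting $n\to\infty$ and then $L\to\infty$ proves the claim. It is unaffected by an $o(n^{-1/2})$-perturbation of $u_1$.

(ii) By (i), the overlap $\frac1n\sum_i\sigma_i\widehat\sigma_i$ converges in law to $\Theta(H+g_0)$, where
$$\Theta(f)=\int s\,\psi(f(x,s))\,dz,\qquad\psi(y)=\mathbb E\operatorname{sign}\big(y+\sqrt{1+\tau^2}\,g\big).$$
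The loss equals $(1-|\text{overlap}|)/2$, so we must decide when this limit vanishes.

View $\mathcal Z$ as the group $\mathbf T^d\times\{\pm1\}$. Let $\mathcal X$ be the set of its characters that have frequency $k\ne0$ and a nonzero eigenvalue. By duality, the character $s$ lies outside the group generated by $\mathcal X$ if and only if all elements of $\mathcal X$ equal 1 at some point $(t,-1)$. By Fourier expansion and evenness, this happens exactly when $F_{\rm in}(\cdot+t)-F_{\rm out}$ is constant. In that case $H(x+t,-s)=H(x,s)$, and so $\Theta(H+g_0)=0$.

Otherwise $s=\chi_1\cdots\chi_p$ for some $\chi_j\in\mathcal X$. The $p$-th derivative of $\Theta$ at a constant $c$, extended multilinearly to the complex directions $\chi_1,\dots,\chi_p$, equals $\psi^{(p)}(c)$. This is nonzero for some $c$. List the function $1$ and the elements of $\mathcal B$ with $\lambda_\chi\ne0$, and let $E_j$ be the span of the first $j$ of them. We conclude that $\Theta(f_*)\ne0$ for some $f_*$ in some $E_{j_0}$.

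Split $H+g_0=f_j+r_j$ into its component in $E_j$ and an independent remainder. The function $\psi$ is entire and bounded on horizontal strips, so $\Theta(\cdot+r_j)$ is real analytic on $E_j$. Its zero set is either Lebesgue-null or all of $E_j$, and $f_j$ has a density. Almost surely on the event $\{\Theta(H+g_0)=0\}$, we thus have $\Theta(f_*+r_j)=0$ for all $j\ge j_0$. But $r_j\to0$ in $L^2$, where $\Theta$ is continuous, and $\Theta(f_*)\ne0$. This event therefore has probability zero. ∎

### 4.4 Converse results

**Theorem 5.** *Consider the GBM.*

*(a) Let $S$ be purely geometric and $\sqrt n\,\eta_n\to\infty$. There are $\eta_n$-perturbations of $U$ under which the loss of every estimator tends to $1-1/q$.*

*(b) In the setting of Theorem 3, strong consistency is not stably attainable from $(u_2,u_3)$.*

*(c) If $q=2$, weak consistency is not stably attainable from $u_1$.*

*Proof.* (a) Fix a $1/n$-net of the orthogonal group of size $n^{O(1)}$, and let $O'$ be its element closest to $O_n^{-1}$. By (3), the rows $O'\Psi(X_i)$ form an $\eta_n$-perturbation w.h.p. Given the positions and the estimator's own randomness, the output then belongs to a list of $n^{O(1)}$ labellings that does not depend on $\sigma$.

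A fixed labelling agrees with $\sigma$ on $n/q$ nodes on average. By the bounded differences inequality for random permutations, a deviation of $\epsilon n$ has probability at most $2e^{-c\epsilon^2n}$. A union bound over the list and the permutations of the labels proves (a).

(b) We use the notation of Theorem 3. The Gaussian vector $(\Delta(0),\Delta(t))$ is nondegenerate by Lemma 2, so its coordinates have opposite signs with some probability $p>0$. Hence $\Delta_n$ has a zero $x_0$ with probability at least $p-o(1)$.

On this event, let $i$ be the node with label $+1$ closest to $x_0$. The rows of the nodes with label $-1$ wind around the origin in steps $o_P(n^{-1/2})$. One of them, say that of node $j$, therefore has an argument within $o_P(n^{-1/2})$ of the argument of $U_i$. Then $X_j=x_0+o_P(1)$, and (4) gives $|U_i-U_j|=o_P(n^{-1/2})$.

So there is $\eta_n=o(n^{-1/2})$ such that, with probability at least $p-o(1)$, two rows with opposite labels are within $\eta_n$ of each other. When this happens, choose such a pair uniformly at random and replace both rows by their midpoint. The construction is invariant in law under permutations of the nodes. Given $\widetilde U$ and the unordered pair, the law of $\sigma$ is thus invariant under exchanging the two labels. This exchange alters the partition when $n\ge4$. Every estimator therefore fails with probability at least $p/2-o(1)$.

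(c) Here $\tau=0$. Let $\nu_s$ be the image of Lebesgue measure under $H(\cdot,s)$. By (10) and $\widehat F_{\rm in}(k)=\alpha_k+\beta_k$,
$$\operatorname{Var}\big(H(x+t,s)-H(x,s)\big)\ge c\,\|F_{\rm in}(\cdot+t)-F_{\rm in}\|_{L^2}^2\ge c'\|t\| .$$
We use Berman's Fourier method for local times [5]. The characteristic functions of the $\nu_s$ satisfy
$$\mathbb E\big[\widehat\nu_s(r)\overline{\widehat\nu_{s'}(r)}\big]=\iint\exp\Big(-\frac{r^2}2\operatorname{Var}\big(H(x,s)-H(x',s')\big)\Big)\,dx\,dx' .$$
For $s=s'$ this is integrable in $r$, because $\|t\|^{-1/2}$ is integrable. So $\nu_\pm$ have densities $L_\pm\in L^2(\mathbb R)$. For $s\ne s'$ it is positive, so Plancherel's formula gives $\mathbb E\int L_+L_->0$. Hence there is $p>0$ with $\mathbb P(\int\min(L_+,L_-)>4p)>p$.

Round each $y_i$ down to a multiple of $\epsilon$. Let $n_{j,\pm}$ count the nodes with label $\pm1$ and rounded value $j\epsilon$. By step (i) of the proof of Theorem 4,
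$$\liminf_n\mathbb P\Big(\sum_j\min(n_{j,+},n_{j,-})>2pn\Big)\ge p .$$
This holds for every fixed $\epsilon$, hence also for some sequence $\epsilon_n\to0$. The rounding is then an $o(n^{-1/2})$-perturbation of $u_1$.

Given the rounded vector and the counts, the labels are arranged uniformly and independently within each level set. For any estimator and either global sign, the number of errors has conditional mean at least $\sum_j\min(n_{j,+},n_{j,-})$ and conditional variance $O(n)$. Thus $\liminf_n\mathbb P(\ell>p)\ge p$. ∎

## 5 Conclusions and future research

The geometric eigenvectors of the dense GBM ignore the communities at first order and determine them at order $n^{-1/2}$. On the circle, the classical embedding by the three leading eigenvectors is enough for exact recovery, provided that the points are grouped by connectivity.

Our results are asymptotic and come without rates. On the circle we expect slow convergence, since planar Brownian motion comes very close to the points it misses. It would be useful to quantify the gain from a few more eigenvectors. For $d\ge2$, we do not know the least number of eigenvectors that gives stable exact recovery.

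For soft kernels, edge noise thickens the curves at the very scale on which they separate. Theorem 4 shows that some information survives, but the best accuracy attainable from many geometric eigenvectors remains open. So does the case of radii that tend to zero.

## A Auxiliary results

### A.1 Convergence of the spectrum

The next lemma is a version of [3, Theorem 1] and of the law of large numbers in [10]. We include the short proof because we also use (11).

**Lemma 1.** *In any SGBM, let $K_L$ be the Fourier truncation of $K$ to the frequencies in $[-L,L]^d$, and let $M_L=(K_L(Z_i,Z_j)/n)_{i,j}$. Then*
$$\limsup_n\mathbb E\|A/n-M_L\|_{\rm op}\le\|K-K_L\|_{L^2}.\tag{11}$$
*Away from zero, the eigenvalues of $A/n$ converge in probability, with multiplicities, to those of $T$.*

*Proof.* Given the $Z_i$, the entries of $A-\mathbb E[A\mid Z]$ above the diagonal are independent, centred and bounded. The trace of the fourth power of this matrix has mean $O(n^3)$, so its norm has mean $O(n^{3/4})$. The matrix $\mathbb E[A\mid Z]/n-M_L$ has diagonal entries $O_L(1/n)$. Its off-diagonal part has expected squared Frobenius norm at most $\|K-K_L\|_{L^2}^2$. This proves (11).

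The empirical Gram matrix of finitely many eigenfunctions of $T$ tends to the identity. Hence the nonzero eigenvalues of $M_L$ converge to those of the kernel $K_L$. Weyl's inequality and (11) give the second statement as $L\to\infty$. ∎

### A.2 Moving averages of white noise

Let $d=1$, and let $B$ be the primitive of the periodic extension of $\xi$. It is a Brownian motion on each interval of length one.

**Lemma 2.** *Let $h:\mathbf T\to\mathbb R^p$ be Lipschitz between finitely many points $y$, at which it has jumps $J(y)$. Let $Y=h*\xi$. There is a stationary process $\theta$ of finite variance, jointly Gaussian with $\xi$, such that*
$$Y(x)-Y(0)=\sum_yJ(y)\big(B(x-y)-B(-y)\big)+\int_0^x\theta .\tag{12}$$
*If $p=2$ and the jumps span $\mathbb R^2$, then $Y(0)$ is nondegenerate and almost surely $Y$ has no zero.*

*Proof.* The distributional derivative of $h$ consists of the point masses $J(y)$ and a bounded function $\dot h$. Convolving with $\xi$ and integrating gives (12), with $\theta=\dot h*\xi$.

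Suppose that the jumps span $\mathbb R^2$. After a linear change of coordinates, $\sum_yJ(y)J(y)^{\mathsf T}=I$. Let $\epsilon$ be smaller than the distance between any two jump points. The sum in (12) is then a standard planar Brownian motion $\beta$ on $[0,\epsilon]$.

No nontrivial combination of the coordinates of $h$ vanishes, so $Y(0)$ is nondegenerate. Gaussian regression gives
$$Y(x)=P(x)Y(0)+Y^\perp(x),$$
where $Y^\perp$ is independent of $Y(0)$, $Y^\perp(0)=0$ and $P(0)=I$. The matrix function $P$ is Lipschitz, because $h$ is bounded and has bounded variation. Hence
$$Y^\perp(x)=\beta(x)+\int_0^x\theta^\perp,\qquad \theta^\perp=\theta-P'Y(0),$$
and $\theta^\perp$ has bounded variance.

We use the following case of the Feldman–Hájek theorem [6, Chapter 6]. Let $V$ be a centred continuous Gaussian process on $[0,\epsilon]$ with $V(0)=0$. Suppose that $\mathbb E(\int f\cdot dV)^2=\langle f,(I+\mathcal H)f\rangle$ for all step functions $f$, where $\mathcal H$ is a symmetric Hilbert–Schmidt operator of norm less than one. Then the law of $V$ is equivalent to Wiener measure.

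In our case $\int f\cdot dY^\perp=\mathcal Jf+\mathcal Lf$, where $\mathcal Jf=\int f\cdot d\beta$ is an isometry into $L^2(\mathbb P)$ and $\mathcal Lf=\int f\cdot\theta^\perp$. We have
$$\|\mathcal L\|_{\rm HS}^2=\int_0^\epsilon\mathbb E|\theta^\perp|^2=O(\epsilon).$$
So $\mathcal H=\mathcal J^*\mathcal L+\mathcal L^*\mathcal J+\mathcal L^*\mathcal L$ has Hilbert–Schmidt norm $O(\sqrt\epsilon)$, and the theorem applies to $Y^\perp$ for small $\epsilon$.

By the Cameron–Martin theorem, adding a deterministic Lipschitz function that vanishes at 0 preserves this equivalence. Conditionally on $Y(0)$, the law of $Y$ on $[0,\epsilon]$ is therefore equivalent to that of a planar Brownian motion started at $Y(0)$. Such a motion almost surely avoids the origin at positive times [13, Chapter 2]. By stationarity, $Y$ almost surely has no zero on any given translate of $(0,\epsilon]$, and finitely many translates cover the circle. ∎

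### A.3 Choice of the lag

**Lemma 3.** *In the setting of Section 4.2, there is $t\in\mathbf T$ with $0<|\Gamma(t)|<\Gamma(0)$.*

*Proof.* We have $\Gamma(0)>0$, since $\cos2\pi a$ and $\cos2\pi b$ do not both vanish, and $|\Gamma|\le\Gamma(0)$. Suppose that $|\Gamma|$ takes only the values $0$ and $\Gamma(0)$. Since $\sum_t\Gamma(t)=(\sum_yJ(y))^2=0$, some $t$ has $\Gamma(t)=-\Gamma(0)$, which means $J(\cdot+t)=-J$.

As $J$ has finite support, this $t$ has finite even order. The support of $J$ is therefore invariant under translation by $1/2$. This support is $\{\pm a,\pm b\}\setminus\{\pm1/4\}$, which forces $a+b=1/2$.

The values of $J$ at $-a,-b,b,a$ are then proportional to $-1,-1,1,1$. Unless $(a,b)=(3/8,1/8)$, the only ordered pairs of these points with difference $a-b$ are $(-a,-b)$ and $(b,a)$. This gives $\Gamma(a-b)=\Gamma(0)/2$, a contradiction. Finally, $(a,b)=(3/8,1/8)$ violates (1), because $\sqrt2<\pi/2$. ∎
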